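\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\BO}{\mathcal{O}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Flood}{\textsc{Flood}}
\newcommand{\Collect}{\textsc{Collect}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Distributed Local Multi-Aggregation by Taking Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an undirected network with positive integer edge weights in the
CONGEST model. Each node of a set $S$ wants to aggregate data from its
$k$-neighborhood along all shortest paths, and $|S|$ and $k$ are known.
Dissler, Holzer and Wattenhofer gave a bound of $\BO(|S|+k)$ rounds for this
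task. We present a short proof. We subdivide the edges to make the network
bipartite, let the two sides take turns, and let each node forward the smallest
ID it has not forwarded yet. On every edge, an ID uses up two consecutive turns.
The remaining turns therefore still alternate, and the next ID spreads through
them as an undisturbed breadth-first search. No distance is ever estimated,
corrected or transmitted. Building the shortest-path structures takes $|S|+k$
rounds, and so does aggregating through them.
\end{abstract}

\section{Introduction}

A single node can collect a maximum, a sum or another summary of its
$k$-neighborhood by sending out a breadth-first search (BFS) and gathering the
answers on the way back. Some tasks, such as computing betweenness centrality,
need the answers to travel along all shortest paths. The union of these paths is
called the \emph{directed leveled graph} (DLG) of the node.

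When all nodes of a set $S$ do this at once, their searches compete for
bandwidth. Serving them one after the other costs $\BO(|S|\cdot k)$ rounds. The
main theorem of Dissler, Holzer and Wattenhofer~\cite[Theorem~1.1]{DHW} is that
$\BO(|S|+k)$ rounds suffice. The difficulty is correctness. A search that is
held up on a shortest path might arrive first by a detour, or might leave a node
before all shortest paths to that node have been found.

In this paper we show that neither can happen if adjacent nodes take turns. The
reason is that deleting two consecutive letters from the word $ababab\cdots$
gives the same word again.

\subsection{Our Contribution}

We give a self-contained proof of the following form of the theorem. The terms
are defined in Section~\ref{sec:model}.

\begin{theorem}\label{thm:main}
Let $G$ be an undirected network with positive integer edge weights, in which
all nodes know $|S|$ and $k$. Algorithm \Flood{} computes the depth-$k$ DLGs of
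all roots in $S$ in $|S|+k$ rounds, and can distribute information through them
at the same time. Algorithm \Collect{} then aggregates information through all
these DLGs in $|S|+k$ rounds. Both algorithms are deterministic and use messages
of $\BO(\log n)$ bits.
\end{theorem}

The proof has one lemma, which is an induction over the roots with an invariant
about a single edge. The same lemma yields the distances, all parents, the
runtime and the aggregation schedule. The algorithms and the proof are in
Section~\ref{sec:alg}, and the version for trees is in Section~\ref{sec:tree}.

The theorem in~\cite{DHW} is phrased in terms of two particular algorithms,
\textsc{DLGcomp} and \textsc{DLGagr}. Ours have the same inputs and solve the
same problem. For unit weights, \textsc{DLGcomp} turns out to perform exactly
our flooding process, so our lemma also proves the bound for those two
algorithms. For general weights we depart from their pseudocode, because letting
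a message wait at its sender is not enough to simulate a heavy edge. Both facts
are shown in Appendix~\ref{app}, which the proof of Theorem~\ref{thm:main} does
not use.

\subsection{Related Work}

\paragraph{Priority by ID}
Pipelining several broadcasts so that their delays only add up is
classical~\cite{Topkis}. Holzer and Wattenhofer~\cite{HW} gave priority to
smaller IDs in order to compute shortest paths from $S$, and
\cite{HHW,DHW} build on their algorithm. The correctness argument in~\cite{DHW}
compares the sets of searches that delay a message on two different paths. We
keep the priority rule, but do not have to compare paths.

\paragraph{Priority by distance}
Lenzen and Peleg~\cite{LP} pipeline the Bellman--Ford algorithm, with sorted
lists of tentative distances at the nodes; see also~\cite{LPP}. The simplest
earlier proof we know for a bound of $|S|+k$ rounds with all parents is the
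refinement of this method by Pontecorvi and
Ramachandran~\cite[Section~4.2]{PR}; see also~\cite{MRBC}. It treats unweighted
graphs and sends a list entry in the round given by its distance plus its
position. Four lemmas control how the lists evolve: entries arrive before they
are due, positions do not decrease, distances are sent in order, and the values
sent are final. Our algorithm has no tentative distances, so there is no such
evolution to control. On the other hand, these methods also handle directed
graphs and the detection of only the nearest few sources, which we do not
address.

\paragraph{Borrowed tools}
Aggregating by running a recorded schedule backwards is taken
from~\cite{HHW,DHW}, and is also used in~\cite{PR}. Treating a weighted edge as
a path of unit edges is standard, see e.g.~\cite{LPS}. Alternation between
neighbors is familiar from synchronizers~\cite{Awerbuch} and from scheduling by
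edge reversal~\cite{BG}. Turau~\cite{Turau} uses the parity of rounds to make
amnesiac flooding terminate despite delays. What we add is the observation that
a whole search can be deleted without disturbing the alternation. We have not
found this argument in earlier work.

\section{Model, Definitions and Problems}\label{sec:model}

\paragraph{Model:}
The network is a connected undirected graph $G=(V,E)$ on $n$ nodes with distinct
IDs of $\BO(\log n)$ bits. We identify a node with its ID. All nodes start in
round $0$. In each round, a node computes, sends at most $\BO(\log n)$ bits to
each neighbor, and receives what its neighbors sent. Local computation is free.

Every edge $e$ has a positive integer weight $\omega(e)$, known to both
endpoints.\footnote{The levels of a DLG in~\cite{DHW} presuppose positive
weights. Positivity is also necessary: on a path of weight-zero edges, a single
root needs $\Omega(n)$ rounds even for $k=0$.} An unweighted graph has all
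weights equal to $1$. We write $\omega(u,v)$ for the weighted distance between
$u$ and $v$, and $N_k(r):=\{v\in V:\omega(r,v)\le k\}$ for an integer $k\ge0$.
The nodes of $S\subseteq V$ are called \emph{roots}. As in~\cite{DHW}, each node
is given $|S|$ and $k$ and knows whether it is a root.

\begin{definition}[DLG]
A neighbor $u$ of $v$ is a \emph{parent} of $v$ for root $r$, and $v$ is a
\emph{child} of $u$, if $\omega(r,u)+\omega(\{u,v\})=\omega(r,v)$. The
depth-$k$ DLG $\calL_r$ has node set $N_k(r)$ and an arc to each of its nodes
from each parent of that node.
\end{definition}

Parents are closer to $r$ than their children, so all parents of a node in
$N_k(r)$ lie in $N_k(r)$.

\subsection{Problem Statements}

\begin{definition}[Computing the DLGs]
Every node $v$ has to output each root $r$ with $v\in N_k(r)$, together with
$\omega(r,v)$ and the set of its parents in $\calL_r$.
\end{definition}

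\begin{definition}[Distribution and aggregation]
To \emph{distribute} information through $\calL_r$, each node of $\calL_r$
computes a value from its own data and the values of all its parents, and passes
it to its children. To \emph{aggregate}, each node of $\calL_r$ computes a value
from its own data and the values of all its children in $\calL_r$, and passes it
to its parents. Values have $\BO(\log n)$ bits. The functions that compute them
are arbitrary and may depend on $r$.
\end{definition}

These functions are the routines $\mathcal{A}_{agr}$ and $\mathcal{A}'_{agr}$
of~\cite{DHW}.

\begin{example}
If each node passes on the maximum of its own number and the values of its
children, then every root $r$ obtains the largest number stored in $N_k(r)$.
\end{example}

\section{Local Multi-Aggregation}

\subsection{Algorithm for Local Multi-Aggregation}\label{sec:alg}

We first describe a flooding process on an auxiliary graph, and then how $G$
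runs it.

Replace each edge $e$ of $G$ by a path $Q_e$ of $2\omega(e)$ unweighted edges.
Call the resulting graph $H$ and its distance function $d$. Then
$d(u,v)=2\omega(u,v)$ for $u,v\in V$. The graph $H$ is bipartite, and one side
contains all of $V$. We call the nodes on this side \emph{even} and the others
\emph{odd}.

The process runs in steps $0,1,2,\dots$. Each even node has a \emph{turn} in
every even step, and each odd node has a turn in every odd step. Initially a
root knows itself, and no other node knows any root. There is one rule.
\begin{quote}
\emph{In its turn, a node announces to its neighbors the smallest root that it
knows and has not announced before. If there is none, it stays silent.}
\end{quote}
The neighbors know an announced root from the next step on. The rule does not
involve $k$, so nodes outside $N_k(r)$ forward $r$ as well.

Algorithm \Flood{} carries out steps $2j$ and $2j+1$ in round $j$. Each $v\in V$
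sends its announcement of step $2j$ to its neighbors in $G$. Both endpoints of
an edge $e$ keep a private copy of the inner nodes of $Q_e$. These inner nodes
are not roots, and they hear only each other and the two endpoints. Since each
endpoint knows the announcements of both, it can advance its copy by two steps
without further communication. It then knows what it hears through $Q_e$ in step
$2j+1$. Thus the simulation is exact.

Algorithm \Collect{} replays the announcements in reverse order.

\begin{algorithm}[ht]
\caption{\Flood{} (executed by node $v$). \textbf{Input:} $|S|$, $k$, the
distribution functions}
\begin{algorithmic}[1]
\FOR{$j=0,\dots,|S|+k-1$}
  \IF{$v$ knows a root that it has not announced}
    \STATE $r:=$ the smallest such root; \quad $\tau_r(v):=j$;
    \STATE $c:=$ the number of roots smaller than $r$ that $v$ has announced;
    \IF{$j-c\le k$}
      \STATE $P:=\{u: v\text{ has heard $r$ through }Q_{\{u,v\}}\}$;
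      \STATE \textbf{output} root $r$, distance $j-c$ and parent set $P$;
      \STATE compute the value of $v$ for $r$ from the values sent for $r$ by
             the nodes in $P$;
    \ENDIF
    \STATE \textbf{announce} $r$, with the value if there is one, to all
           neighbors in $G$;
  \ENDIF
  \STATE \textbf{receive} and store all messages; run steps $2j$ and $2j+1$ on
         the private copies;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\Collect{} (executed by node $v$). \textbf{Input:} $|S|$, $k$, the
aggregation functions}
\begin{algorithmic}[1]
\FOR{$j=|S|+k-1$ \textbf{down to} $0$ (one round each)}
  \IF{$v$ has output a root $r$ with $\tau_r(v)=j$}
    \STATE compute the value of $v$ for $r$ from the values received for $r$ in
           this algorithm;
    \STATE \textbf{send} $r$ and this value to the parents of $v$ in $\calL_r$;
  \ENDIF
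  \STATE \textbf{receive} and store all messages;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:turns}
In the flooding process on $H$, the following holds for every root $r$.
\begin{enumerate}
\item[(i)] Each node $x$ announces $r$ in step $d(r,x)+2c_r(x)$, where $c_r(x)$
is the number of roots smaller than $r$ that $x$ announces before $r$.
\item[(ii)] Of two adjacent nodes, the one closer to $r$ announces $r$ first.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a turn of a node \emph{free} for $r$ if the node does not use it to
announce a root smaller than $r$. By the rule, a node announces $r$ in the first
free turn in which it knows $r$. Only finitely many turns of a node are not
free, and $H$ is connected, so every node announces $r$. We go through the roots
in increasing order and maintain this invariant:
\begin{quote}
\emph{On every edge of $H$, the free turns of the two endpoints alternate,
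starting with the even endpoint.}
\end{quote}
It holds for the smallest root, for which all turns are free. Suppose it holds
for $r$.

Label the free turns of each even node $0,2,4,\dots$ and those of each odd node
$1,3,5,\dots$. By the invariant, the free turns on any edge occur in the order
$0,1,2,3,\dots$. Let $\ell(x)$ be the label of the turn in which $x$ announces
$r$. The first free turn of $x$ after a neighbor $y$ announces $r$ has label
$\ell(y)+1$. Hence
\[
  \ell(r)=0,\qquad
  \ell(x)=1+\min\{\ell(y): y\text{ is a neighbor of }x\}\quad\text{for }x\ne r.
\]
This is the BFS recurrence, so $\ell(x)=d(r,x)$. (Along a shortest path from
$r$, the label grows by at most one per edge. Conversely, moving to a minimizing
neighbor repeatedly leads from $x$ to $r$ in $\ell(x)$ moves.) The step of a
free turn is its label plus twice the number of earlier turns of that node that
are not free. This proves (i).

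As $H$ is bipartite, the distances from $r$ to the endpoints of an edge differ
by exactly one. So the two endpoints announce $r$ in \emph{consecutive} free
turns of this edge, the closer one first. This proves (ii). When we pass to the
next root, exactly these two turns of the edge stop being free. Deleting two
consecutive terms from the sequence even, odd, even, odd, \dots\ leaves the
same sequence, so the invariant holds for the next root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Runtime:}
By Lemma~\ref{lem:turns}(i), a node $v\in V$ announces root $r$ in round
\begin{equation}\label{eq:time}
  \tau_r(v)=\omega(r,v)+c_r(v).
\end{equation}
For $v\in N_k(r)$ this is at most $k+|S|-1$, so it happens before \Flood{}
stops. A node announces at most one root per round. Hence in each of the $|S|+k$
rounds of either algorithm, it sends at most one ID and one value over each
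edge.

\textbf{Correctness:}
By~\eqref{eq:time}, the number $j-c$ computed for $r$ equals $\omega(r,v)$. So
$v$ outputs exactly the roots $r$ with $v\in N_k(r)$, with the right distances.

Let $u$ be a neighbor of $v$ in $G$, and let $x$ be the node next to $v$ on
$Q_{\{u,v\}}$. By Lemma~\ref{lem:turns}(ii), $x$ announces $r$ before $v$ does
if and only if $d(r,x)<d(r,v)$. This holds if and only if some shortest path
from $r$ to $v$ in $H$ ends with $Q_{\{u,v\}}$, that is, if and only if $u$ is a
parent of $v$. So $P$ is the set of all parents.

If $u$ is a parent of $v$, the distance from $r$ increases along $Q_{\{u,v\}}$,
and Lemma~\ref{lem:turns}(ii) gives $\tau_r(u)<\tau_r(v)$. Therefore a node has
received the values of all its parents when it computes its value in \Flood{}.
As \Collect{} reverses the order, there it has received the values of all its
children.
\end{proof}

\subsection{Tree Variation}\label{sec:tree}

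Some functions, such as sums, must count each node only once. For these, every
node keeps only its smallest parent for each root. This turns each $\calL_r$
into a shortest-path tree on $N_k(r)$. The inequality $\tau_r(u)<\tau_r(v)$
still holds on the remaining arcs, so both algorithms work on these trees within
the same $|S|+k$ rounds. If $k$ is at least the weighted diameter, the trees
span $G$, which is the setting of~\cite[Theorem~1.2]{DHW}.

\begin{thebibliography}{99}

\bibitem{Awerbuch}
B.~Awerbuch.
Complexity of network synchronization.
\emph{J. ACM}, 32(4), 1985.

\bibitem{BG}
V.~C. Barbosa and E.~Gafni.
Concurrency in heavily loaded neighborhood-constrained systems.
\emph{ACM Trans. Program. Lang. Syst.}, 11(4), 1989.

\bibitem{DHW}
B.~Dissler, S.~Holzer, and R.~Wattenhofer.
Distributed local multi-aggregation and centrality approximation.
arXiv:1605.06882, 2016.

\bibitem{MRBC}
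L.~Hoang, M.~Pontecorvi, R.~Dathathri, G.~Gill, B.~You, K.~Pingali, and
V.~Ramachandran.
A round-efficient distributed betweenness centrality algorithm.
In \emph{PPoPP}, 2019.

\bibitem{HHW}
A.~Hochuli, S.~Holzer, and R.~Wattenhofer.
Distributed approximation of minimum routing cost trees.
arXiv:1406.1244, 2014.

\bibitem{HW}
S.~Holzer and R.~Wattenhofer.
Optimal distributed all pairs shortest paths and applications.
In \emph{PODC}, pages 355--364, 2012.

\bibitem{LPS}
C.~Lenzen and B.~Patt-Shamir.
Fast partial distance estimation and applications.
In \emph{PODC}, 2015.

\bibitem{LPP}
C.~Lenzen, B.~Patt-Shamir, and D.~Peleg.
Distributed distance computation and routing with small messages.
\emph{Distributed Computing}, 32(2):133--157, 2019.

\bibitem{LP}
C.~Lenzen and D.~Peleg.
Efficient distributed source detection with limited bandwidth.
In \emph{PODC}, pages 375--382, 2013.

\bibitem{PR}
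M.~Pontecorvi and V.~Ramachandran.
Distributed algorithms for directed betweenness centrality and all pairs
shortest paths.
arXiv:1805.08124, 2018.

\bibitem{Topkis}
D.~M. Topkis.
Concurrent broadcast for information dissemination.
\emph{IEEE Trans. Software Eng.}, 11(10), 1985.

\bibitem{Turau}
V.~Turau.
Synchronous concurrent broadcasts for intermittent channels with bounded
capacities.
arXiv:2011.05772, 2020.

\end{thebibliography}

\appendix
\section{Relation to Algorithms \textsc{DLGcomp} and \textsc{DLGagr}}\label{app}

This appendix refers to the pseudocode and variable names of
\cite[Section~3.1]{DHW}.

\paragraph{Unit weights}
In each round of \textsc{DLGcomp}, node $u$ offers its neighbor $u_i$ the root
$l_i=\min(L_i\setminus L_{delay})$, as the text of~\cite{DHW} prescribes for
unweighted graphs, and receives an offer $r_i$. Here $\min\emptyset=\infty$. Let
$m_i$ be the midpoint of $Q_{\{u,u_i\}}$, and let $A(x)$ be the set of roots
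that $x$ has announced in our process up to and including step $2j$. We claim
that at the start of round $j$, the set $L$ consists of the roots that $u$
knows, the stored distances are exact, and
\[
  L\setminus L_{delay}=A(u),\qquad L_i=L\setminus A(m_i).
\]
This is true for $j=0$. If it is true for $j$, then
$l_i=\min(A(u)\setminus A(m_i))$ and $r_i=\min(A(u_i)\setminus A(m_i))$. So
$m_i$ announces $\min(l_i,r_i)$ in step $2j+1$, or is silent if this is
$\infty$.
\begin{itemize}
\item If $l_i\le r_i$, the code deletes $l_i$ from $L_i$, as required.
\item If $r_i<l_i$, then $r_i\notin A(u)$, so $m_i$ announces $r_i$ before $u$
does. By Lemma~\ref{lem:turns}(ii), $u_i$ is a parent of $u$ for $r_i$. The
distance in the message is therefore exact and passes the test
$\omega_i\le\omega[r_i]$. The code then ensures that $r_i$ is in $L$ and not in
$L_i$, and adds it to the other lists if it is new. It records $u_i$ as a parent
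if the distance is at most $k$.
\end{itemize}
Among the newly received roots and those in $L_{delay}$, the code releases
exactly the smallest. This is the announcement of $u$ in step $2j+2$, and the
claim follows.

Every parent $u_i$ for a root $r$ is found in the second case, because $m_i$
announces $r$ before $u$ does. By~\eqref{eq:time} this happens before round
$|S|+k$ if $u\in N_k(r)$. So \textsc{DLGcomp} computes the DLGs in the stated
time. Algorithm \textsc{DLGagr} reverses the rounds in which the midpoints made
these announcements. On one edge, these rounds differ for different roots. Along
a directed path of $\calL_r$, they increase by Lemma~\ref{lem:turns}(ii). Hence
\textsc{DLGagr} is correct and free of congestion.

\paragraph{General weights}
In~\cite{DHW}, a message is meant to be delayed according to the weight of its
edge. The printed test for sending imposes no such wait. The natural correction
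is to hold a message for $\omega(e)$ rounds after its arrival before offering it
on $e$, but this does not suffice.

Take $k=3$ and a triangle $r,a,v$ in which $\{r,v\}$ has weight $3$ and the
other two edges have weight $1$. Let $r$ be a root, and attach to $a$ ten
smaller roots by edges of weight $1$. The message of $r$ crosses $\{r,v\}$ by
round $3$, since all other waits on this edge start later. The copy sent through
$a$ is still queued behind the smaller roots at that time. So $v$ records $r$ as
a parent at distance $3$, and the code never retracts a parent, although
$\omega(r,v)=2$. In $H$ the searches also take turns inside the heavy edge, and
Lemma~\ref{lem:turns} rules this out.

\end{document}
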